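# Exactly Optimal Long-Term Caching Requires Exponential Time under Periodic Popularity Profiles and in Markov Paging

Claude

*Autonomous unpublished manuscript*

**Abstract**—A server that knows how file popularities vary can maximize its cache hit rate (CHR) by solving a Markov decision process whose states list the cache contents. We show that the exponential cost of doing so is unavoidable in the worst case. Two models with files of equal size are considered: independent requests with a known periodic popularity profile, and Markov paging. In both, deciding whether the optimal long-term CHR reaches a given threshold is EXPTIME-complete. This decision, and the evaluation of an exactly optimal stationary policy, require time $2^{\Omega(M)}$ for cache capacity $M$. For periodic profiles and each sufficiently large fixed $M$, the threshold problem requires polynomial time of degree $\Omega(M)$. These bounds use no unproven complexity assumption. For a finite horizon given in unary, both problems are PSPACE-complete, and they remain PSPACE-hard when an inverse-polynomial error in the CHR is allowed.

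**Index Terms**—Content caching, time-varying popularity, Markov decision process, Markov paging, computational complexity

## I. INTRODUCTION

An edge server stores a small part of a content library, and at every miss it must decide which file to give up. The best decision is classical in two extreme cases. If requests are independent and their popularities never change, the least popular file should go [1]. If the whole request sequence is known, the file needed furthest in the future should go [2].

Time-varying popularity contains both extremes. Liu, Derakhshani and Lambotharan [3] formulate it as a Markov decision process (MDP) with $F\binom FM$ states, for $F$ files and capacity $M$. They observe that removing the currently least popular file need not be optimal. Because the state space is so large, they turn to reinforcement learning with a linear function approximation and to a cheaper greedy rule.

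This raises a question that comes before any learning. Suppose that the popularities have been learned perfectly. Is there an efficient optimal rule, as in the two extreme cases, or is the large state space intrinsic? We prove that it is intrinsic. The method also settles the corresponding question for Markov paging.

### A. Related Works

Karlin, Phillips and Raghavan [4] introduced Markov paging in 1992 and obtained the optimal policy from a linear program of exponential size. Lund, Phillips and Reingold [5] gave a polynomial-time policy with at most four times the optimal expected number of misses. Pabbaraju and Vakilian [6] reduced the factor to two, and noted that no optimal algorithm polynomial in the cache size is known. Vakilian [7] showed that two is tight for that family of policies. Coester and Tudose [8] solve Markov metrical task systems almost optimally in time polynomial in the number of states, but for caching this number is exponential.

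We know of no earlier hardness result for either model studied here. Offline caching is NP-hard when file sizes differ [9]. Papadimitriou and Tsitsiklis [10] proved that the control of closed queueing networks is EXPTIME-complete and that restless bandits are PSPACE-hard. Their reductions choose the dynamics and the rewards. In caching, only the request law can be chosen: all replacements are allowed, all misses cost the same, and decisions do not influence requests.

We use several earlier ideas. Testing clauses by rare arrivals appears in the hardness proof for online stochastic matching in [11]. Our replacement game is a variant of eternal domination, which Virgile [12] proved EXPTIME-complete. We do not claim the hardness of that game as new, but we prove the linear-size version that we need. Lower bounds for a fixed number of tokens go back to the pebble games of [13].

### B. Contributions

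The main step is to build request laws under which ordinary miss counts enforce the rules of a game exactly. The results are as follows.

- For periodic popularity and for Markov paging, the threshold problem for the long-term CHR is EXPTIME-complete and requires time $2^{\Omega(M)}$ (Theorem 1). The same time is needed to evaluate an exactly optimal stationary policy (Theorem 2).
- For periodic popularity and large fixed $M$, the exponent of the running time must grow linearly in $M$ (Theorem 3). Solving the full MDP is therefore optimal up to a constant factor in the exponent.
- For a horizon given in unary, both problems are PSPACE-complete and are PSPACE-hard to approximate within an inverse-polynomial error (Theorem 4). Under standard complexity assumptions, this also limits learning algorithms and function approximators (Corollary 1).

All results concern worst-case instances. Theorems 1–3 concern exact optimality, and Theorem 4 does not exclude polynomial time for a fixed error.

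Section II gives the system model. Section III describes two games, and Section IV constructs the request processes. Section V proves the main results, and Section VI concludes.

## II. SYSTEM MODEL

### A. States and Actions

The cache holds $M$ of the $F$ files. A request for a cached file is a hit and changes nothing. After a miss, the server *discards* one of the $M+1$ files at hand. Discarding the requested file means not admitting it. A policy may be randomized and may use the whole past.

We call an uncached file a *hole*. A miss is then a request for a hole, which moves to the discarded file.

### B. Request Models

In the *time-varying model*, requests are independent. The instance lists rational popularity vectors $P_1,\dots,P_L$, which are used cyclically. The states, actions and transitions are those of [3].

In *Markov paging*, the instance gives an irreducible rational transition matrix on the files and an initial distribution. As in [4]–[6], the requested file must be admitted.

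### C. Objective

Let $H_N$ be the largest expected fraction of hits among the first $N$ requests, from a given initial cache. Let $H_\infty=\lim_N H_N$. We optimize the CHR itself, which is the goal stated in [3], rather than the surrogate reward used there.

Both models are finite MDPs. Hence the limit exists, is attained by a deterministic stationary policy, and is computable by a linear program of size polynomial in the instance size and $\binom FM$ [14]. In the time-varying model, the state includes the position in the period.

The limit does not depend on the initial cache. Indeed, one policy can shadow another by admitting each missed file that the other retains, while discarding a file that the other lacks. This costs at most $M$ extra misses.

Given a rational $\theta$, the *long-term problem* asks whether $H_\infty\ge\theta$. The *horizon problem* asks whether $H_N\ge\theta$, with $N$ in unary. Running times refer to deterministic multitape Turing machines unless stated otherwise.

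## III. TWO AUXILIARY GAMES

### A. The Replacement Game

The game has a set $\mathcal A$ of $A$ files, a number $m$, and a list of *demands* $(f,D)$ with $f\in\mathcal A$ and $D\subseteq\mathcal A\setminus\{f\}$. A position is a set of $m$ held files, so it has $h=A-m$ holes.

In each move an adversary selects a demand. If $f$ is held, nothing happens. Otherwise the server must move the hole at $f$ to a held file of $D$, and it fails if there is none. A position is *safe* if the server can avoid failure forever. From any other position, the adversary can force failure within $2^A$ moves.

We use the time hierarchy theorem [15] and the following result.

**Fact 1** [16]**.** *A language decidable in time $T(n)\ge n$ is accepted by an alternating Turing machine with a read-only input and a binary work tape of at most $C\log T(n)+O(1)$ cells, where $C$ is an absolute constant. The machine halts on every branch and has at most two moves per configuration.*

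We regard an accepting configuration as its own successor.

**Lemma 1.** *Let $\Lambda$ be a language decidable in time $2^{O(n)}$. From a word $y$ of length $n$, one can construct two replacement games in polynomial time. Each has $O(n)$ files and demands, with at least one demand for every file, and the following holds.*

*(a) The first game has a safe position if and only if $y\in\Lambda$.*

*(b) The second game has a safe position, and comes with a position $S^*$ and demands $\delta'$ and $\delta^*$. Against any server that stays in safe positions, the adversary can reach $S^*$ with $\delta'$ as the last demand. The server's answer to $\delta^*$ in $S^*$ then tells whether $y\in\Lambda$.*

*Proof:* We first define a *walk game*. It has Boolean variables and a directed graph without self-loops. The graph has a trap vertex and a start vertex $s$ with no incoming edge. The adversary walks from $s$ and wins if it reaches the trap. An edge labelled "$x=b$" can be used only when $x=b$. An edge labelled "release $x$" can always be used, and the server then assigns $x$ a value of its choice.

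Each of the following instructions needs $O(1)$ vertices and edges.

- The assignment $x:=b$ releases $x$, continues along "$x=b$", and has an edge "$x=1-b$" to the trap.
- A conditional jump consists of two test edges. Jumps and assignments together evaluate any gate.
- A choice by the server is a release edge.
- A choice by the adversary is a vertex from which both $x:=0$ and $x:=1$ start.

Take the machine of Fact 1 for $\Lambda$. Its configurations have $O(n)$ bits. Circuits with $O(n)$ gates compute the type of a configuration, and its successor for a given branch bit.

Our program writes the initial configuration and then repeats the following steps. If the configuration is rejecting, it jumps to the trap. Otherwise it obtains a branch bit, from the server in an existential configuration and from the adversary in a universal one. It then computes the successor and copies it back. Whatever the initial values are, the server avoids the trap forever exactly when $y\in\Lambda$.

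We now build the replacement game. Its files are the vertices, together with a *gadget* $\{x^0,x^1,r_x,r_x'\}$ for each variable $x$. There is one more hole than there are variables. The demands are:

1. $(x^b,\{r_x,r_x'\})$ for $b=0,1$, together with $(r_x,\{x^0,x^1\})$ and $(r_x',\{x^0,x^1\})$.
2. $(r_x,\{r_x',s\})$.
3. $(c,\{c',x^b\})$ for an edge $c\to c'$ labelled "$x=b$", and both $(c,\{c',r_x\})$ and $(c,\{c',r_x'\})$ for an edge labelled "release $x$".
4. $(c,\{s\})$ for every vertex $c\ne s$, and $(\text{trap},\emptyset)$.

Call a position *regular* if the graph and each gadget contain exactly one hole. Call it *escaped* if the graph has no hole, one gadget has two, and every other gadget has one.

*Suppose that the server wins the walk game.* It can remain in regular or escaped positions as follows.

In an escaped position, only types 1 and 2 can require an answer. Type 1 names two targets in a gadget that has at most one other hole, so it can be answered. Type 2 is answered with $r_x'$ if that file is held. Otherwise it is answered with $s$, and the position becomes regular.

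In a regular position, the server keeps a private assignment. The hole of each gadget is at $r_x$, at $r_x'$, or at the file of the assigned value. Whenever the graph hole arrives at $s$, the server begins a new walk with an assignment consistent with the holes. It answers type 1 in agreement with the assignment, type 2 with $r_x'$, and type 4 with $s$.

For type 3, the server escapes to the named gadget file if that file is held. Otherwise it moves to $c'$, and this is a legal step of the walk. For a test edge, the hole is at $x^b$, so the assigned value is $b$. For a release edge, the hole is at $r_x$ or $r_x'$, so the server can change the value as its winning strategy prescribes. The trap is never reached, and so a safe position exists.

*The adversary can restart the walk from any position.* It uses type 1 to push all gadget holes into the pairs $\{r_x,r_x'\}$. The server fails if some gadget has more than two holes. In a gadget with two, type 2 sends one of them to $s$ or causes failure.

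Two holes in the graph cause failure, because type 4 sends both to $s$. By counting holes, the position must therefore be regular. Types 4 and 1 now put the graph hole at $s$ and every gadget hole at a value file.

From there the adversary can follow any walk. A true test is forced by type 3. A release is forced by types 1, 3 and 1, in this order. If the adversary wins the walk game, it reaches the trap and demands $(\text{trap},\emptyset)$. This proves (a).

For (b), use a program that sets every variable to $0$ and then releases a variable $z$. It continues with the program for $\Lambda$ if $z=1$, and with the program for the complement of $\Lambda$ if $z=0$. The server wins this walk game, so a safe position exists.

The adversary restarts the walk and runs the initialization, in which a safe server sets all values to $0$. It then pushes the hole of $z$ to $r_z'$, using type 2 if necessary. The other answer to type 2 would create two graph holes and is unsafe.

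Let $\delta'$ be the demand that crosses the release edge using $r_z'$. The resulting position $S^*$ is known in advance. Let $\delta^*=(r_z',\{z^0,z^1\})$. A wrong claim about $y$ lets the adversary reach the trap, so a safe server answers correctly. ∎

### B. Stochastic Satisfiability

In this game against nature [17], Boolean variables $x_1,\dots,x_n$ are set in order. A *choice* variable is set by a player who sees the earlier values. A *coin* variable is set uniformly at random. The player wins if a given CNF formula $\varphi$ is satisfied.

**Fact 2.** *It is PSPACE-hard to distinguish instances that the player can win with probability $1$ from those in which no strategy wins with probability above $1/2$.*

Every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error $1/2$ [18], [15]. Fact 2 follows by taking the transcript bits as variables and appending choice variables for the verifier's gates. We may assume that $n\ge2$ and that $x_1$ is a choice variable.

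## IV. CONSTRUCTION OF THE REQUEST PROCESSES

### A. Time-Varying Popularity

We add a file $d\notin\mathcal A$, which receives all probability not assigned otherwise. The cache is a subset of $\mathcal A\cup\{d\}$, and $h=A+1-M$ counts the holes in that set.

Let $0<p\le1/(8A)$ and $\bar p=2p-p^2$. The *test block* of a demand $(f,D)$ consists of two steps with the following request probabilities.

| | $f$ | each file of $D$ | each other file of $\mathcal A$ |
|---|---|---|---|
| Step 1 | $p$ | $\bar p$ | $0$ |
| Step 2 | $p$ | $0$ | $\bar p$ |

A *fault* occurs if $d$ is uncached when the block starts, or if $f$ is missed in step 1 and the discarded file is not in $D$.

**Lemma 2.** *From any cache and under any policy,*
$$\mathbb E[\text{misses in the block}]\ \ge\ h\bar p+p\Pr(\text{fault}).\tag{1}$$
*The expectation equals $h\bar p$ if the policy makes no fault and admits a file only when $f$ is missed in step 1.*

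*Proof:* Charge each miss to the hole at the requested file, and follow each hole through the block.

A hole starting in $D$ is charged $\bar p$ in expectation in step 1. A hole starting in $\mathcal A\setminus(D\cup\{f\})$ cannot move in step 1, and is charged $\bar p$ in step 2. A hole starting at $d$ is charged at least $3/4\ge\bar p+p$.

A hole starting at $f$ is charged at least once with probability $p+(1-p)p=\bar p$. If it is charged in step 1 and moves into $D$, it cannot be charged again. Anywhere else it is charged again with probability at least $p$. Summing over the holes gives both claims. ∎

The second block makes files available with certainty. For $X\subseteq\mathcal A$, a *supply block* begins with $4A$ steps in which each file of $\mathcal A\setminus X$ has probability $\pi=1/(2A)$. It has three variants:

- An *open* block then requests the files of $X$ one after another.
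- A *random* block then requests one uniformly random file of $X$.
- A *closed* block ends at once.

Let $e_X\in\{|X|,1,0\}$ be the number of these final requests.

**Lemma 3.** *If the block starts with cache $S$, then*
$$\mathbb E[\text{misses in the block}]\ \ge\ 2(h-|X|)+e_X+\tfrac\pi2|S\cap X|.\tag{2}$$
*Equality holds if $d\in S$, $S\cap X=\emptyset$, and nothing is admitted before the final requests.*

*Proof:* Let $s_t$ be the number of cached files of $X$ before step $t$. No file of $X$ is requested in the first $4A$ steps, so $s_t$ does not increase there. Each hole outside $X$ has request probability at least $\pi$. Step $t$ therefore has miss probability at least $\pi(h-|X|+s_t)$.

The final requests give at most $s_{4A+1}$ hits, and $s_{4A+1}\le\frac\pi2\sum_{t\le4A}s_t$. Adding these bounds gives (2), and the equality case is immediate. ∎

### B. Markov Paging

A Markov chain on files has no clock, so these blocks cannot be used in Markov paging. Instead we prescribe a fee for each discard and solve for the transition matrix.

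An *offer system* on $\mathcal A$ is a finite set $J$ of offers. Offer $j$ has a file $f_j$, a weight $\mu_j>0$, and a fee vector $u_j\in[0,1]^{\mathcal A}$. All data are rational, and the weights of the offers of each file sum to one.

A *rule* holds $m$ files and sees a sequence of offers. When $f_j$ is not held, the rule discards one of the $m+1$ files at hand, say $e$, and pays $u_j(e)$. Let $Z_t$ be its set of $h=A-m$ holes after offer $t$. Define the matrix
$$U(f,e)=\sum_{j:f_j=f}\mu_ju_j(e)\quad(e\ne f),\qquad U(f,f)=0.$$
For a vector $v$ and a set $Z$, write $v(Z)=\sum_{e\in Z}v(e)$.

**Lemma 4.** *Let $0<\sigma\le1/(4A)$ be rational, and fix an initial position. In polynomial time one can compute probability vectors $Q_j$ with $|Q_j(e)-1/A|\le2\sigma$, and a Markov paging instance of capacity $m+1$, with the following property.*

*Draw the first file uniformly, the file after offer $j$ from $Q_j$, and each offer by the weights of its file. Then the least expected number of misses in $3N+1$ paging requests equals*
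$$\Xi_N+\sigma\min_{\rm rules}\ \mathbb E\Big[\sum_{t=1}^N{\rm fee}_t-(Q_{j_N}U)(Z_N)\Big].\tag{3}$$
*The number $\Xi_N$ is computable in time polynomial in $N$ and the input size. The limit of $\Xi_N/N$ is computable in polynomial time and does not depend on the initial position.*

*Proof:* Let $\Pi$ subtract from a vector the mean of its entries. The affine map
$$Q\mapsto \tfrac1A\mathbf 1+\sigma\,\Pi(u_j-QU)$$
contracts $\ell_1$ distances by a factor at most $2\sigma A\le1/2$. It sends probability vectors to probability vectors whose entries are within $2\sigma$ of $1/A$. Its fixed point $Q_j$ is found by solving a linear system. For a computable scalar $\lambda_j$, it satisfies
$$Q_j(e)=\lambda_j+\sigma u_j(e)-\sigma(Q_jU)(e)\qquad(e\in\mathcal A).\tag{4}$$
In particular, $Q_j(e)\ge1/(2A)$.

Every rule satisfies $u_{j_t}(Z_t)={\rm fee}_t+u_{j_t}(Z_{t-1}\setminus\{f_{j_t}\})$. For $t\ge2$, the last term has conditional expectation $(Q_{j_{t-1}}U)(Z_{t-1})$. Summing (4) over $e\in Z_t$ and over $t$ therefore telescopes to
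$$\mathbb E\sum_{t=1}^NQ_{j_t}(Z_t)=h\,\mathbb E\sum_{t=1}^N\lambda_{j_t}+\sigma\,\mathbb E\,u_{j_1}(Z_0\setminus\{f_{j_1}\})+\sigma\,\mathbb E\Big[\sum_{t=1}^N{\rm fee}_t-(Q_{j_N}U)(Z_N)\Big].\tag{5}$$
The first two terms on the right do not depend on the rule. Let $\Xi_N$ be their sum plus $2N+h/A$. Then $\Xi_N/N\to2+h\bar\lambda$, where $\bar\lambda$ is the stationary mean of $\lambda_j$ in the offer chain.

The paging library consists of $\mathcal A$ and, for each offer, $8A$ *first* and $8A$ *second* auxiliary files. The transitions are as follows.

- From $f\in\mathcal A$, choose an offer $j$ of $f$ by its weight, and move to a uniform first file of $j$.
- From a first file of $j$, move to a uniform second file of $j$.
- From a second file of $j$, move to $\mathcal A$ according to $Q_j$.

The chain is irreducible and starts uniformly in $\mathcal A$. The initial cache consists of the initial position and one second file. We call three successive requests, starting in $\mathcal A$, a round.

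A paging policy can imitate any rule. On a miss in $\mathcal A$, it discards the auxiliary file. At the first auxiliary request, it learns the offer and keeps the $m$ files chosen by the rule. At the second, it discards the first auxiliary file. All $2N$ auxiliary requests miss, so the expected number of misses is $2N+h/A$ plus the left side of (5).

Conversely, take any paging policy. Let $B_t'$ and $B_t\subseteq B_t'$ be its cached files of $\mathcal A$ after the first and second auxiliary requests of round $t$. Then $|B'_t|\le m$ and $B_t'\subseteq B_{t-1}\cup\{f_{j_t}\}$. A randomized rule that simulates the auxiliary requests can therefore hold a set $S_t\supseteq B_t'$ of size $m$ after each offer.

Consider the second auxiliary request of round $t$ and the first auxiliary request of round $t+1$. Each finds at most $m-|B_t|$ cached files of its own kind, and each such file is requested with probability at most $1/(8A)$. The expected number of hits on these two requests and the one between them is thus at most
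$$\mathbb E\Big[Q_{j_t}(B_t)+\frac{m-|B_t|}{4A}\Big]\ \le\ \mathbb E\Big[Q_{j_t}(S_t)-\frac{m-|B_t|}{4A}\Big].\tag{6}$$
The first auxiliary request of round 1 always misses. Hence the policy does no better than the imitation of this rule, which proves (3). ∎

## V. COMPLEXITY ANALYSIS

### A. Long-Term CHR

**Theorem 1.** *The long-term problem is EXPTIME-complete in the time-varying model and in Markov paging. There is a constant $c>0$ such that, in either model, no algorithm solves it in time $2^{cM}$ times a polynomial in the instance size. In the time-varying model this also holds with $2^{cF}$ in place of $2^{cM}$.*

*Proof:* Membership follows from the linear program. For hardness, take the game of Lemma 1(a) and put $M=m+1$.

*Time-varying model.* Let one period consist of the test blocks of all demands, with $p=1/(8A)$. Put $\theta=1-h\bar p/2$.

If a safe position exists, start with that position and $d$. Treat a miss on $f$ in step 1 of its block as the corresponding demand, answer it safely, and admit nothing else. Lemma 2 gives $H_\infty=\theta$.

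Suppose that no position is safe. Say that a period *realizes* a demand if its file is requested in step 1 of its block and $d$ is requested at all other steps. This has probability at least $p^L$. Unless a fault occurs, the cache then changes exactly as in one move of the game.

From any cache, the next $2^A$ periods realize the adversary's winning demands with probability at least $p^{L2^A}$. Thus every policy makes faults at a rate bounded away from zero, and (1) gives $H_\infty<\theta$.

*Markov paging.* Make each demand $(f,D)$ an offer of $f$, with fee $0$ on $D$ and fee $1$ elsewhere. Give the offers of a file equal weights. Apply Lemma 4 with $\sigma=1/(4A)$, and put $\theta=1-\frac13\lim_N\Xi_N/N$. The last term in (3) is bounded independently of $N$.

From a safe position, a rule can avoid all fees, so $H_\infty=\theta$. If no position is safe, note that every offer has conditional probability at least $1/(2A|J|)$ at every step. Every rule then pays fees at a rate bounded away from zero, so $H_\infty<\theta$.

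Every language decidable in time $2^{O(n)}$ therefore reduces to both problems, and padding gives EXPTIME-hardness. Finally, choose $\Lambda$ decidable in time $2^{2n}$ but not in time $2^n$. The instances have polynomial size and $M=O(n)$, and in the time-varying model also $F=O(n)$. For small enough $c$, the supposed algorithm would decide $\Lambda$ in time $2^{n/2}{\rm poly}(n)$, a contradiction. ∎

A server needs optimal decisions rather than the optimal value. These are just as costly.

**Theorem 2.** *In either model, consider an algorithm that receives an instance and a state and returns a file to discard. Suppose that, for every instance, its answers form a stationary policy with long-term CHR $H_\infty$. For some absolute constant $c>0$, it cannot run in time $2^{cM}$ times a polynomial in the instance size.*

*Proof:* Apply the reductions of Theorem 1 to the game of Lemma 1(b), so that $H_\infty=\theta$. The policy induces a finite Markov chain. Consider a recurrent class that it enters with positive probability. Every possible transition in this class has positive long-run frequency.

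In the time-varying model, (1) shows that no fault is possible in the class. Every sequence of demands can be realized without leaving the class, so the policy acts there as a server that never fails. By Lemma 1(b), the class contains the state with cache $S^*\cup\{d\}$ in which the file of $\delta^*$ is requested in step 1 of its block. One call to the algorithm on this state decides whether $y\in\Lambda$.

In Markov paging, (5) and (6) show that within the class $|B_t|=m$ and no fee is paid. The sets $B_t$ are therefore the positions of a server that never fails. The class contains a round ending with a cache that consists of $S^*$ and any prescribed second file of $\delta'$. From this cache, request the file of $\delta^*$ and then a first file of $\delta^*$. At most two calls reveal the server's answer.

The time bound follows as in Theorem 1. ∎

### B. Fixed Caching Capacity

An edge cache is usually much smaller than its library. For fixed $M$, the linear program runs in time $|I|^{O(M)}$, where $|I|$ is the instance size. This is also necessary.

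**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently large fixed $M$, the long-term problem in the time-varying model with capacity $M$ cannot be solved in time $O(|I|^{cM})$.*

*Proof:* Choose $\Lambda$ decidable in time $n^k$ but not in time $O(n^{k-1})$, and take its machine from Fact 1. Cut the work tape into $\kappa=O(k)$ segments of $\lceil\log_2 n\rceil$ cells. Describe a segment by its contents and, if it holds the work head, by the state and both head positions. There are $O(n^3)$ descriptions. Given the input $y$ and a branch bit, the next description of a segment depends only on that segment and its two neighbors.

*Variables and constraints.* The following variables are updated cyclically, in this order:

- a random universal branch bit and a random restart bit;
- a chosen existential branch bit;
- chosen segment descriptions $Y_1,\dots,Y_\kappa$;
- chosen segment descriptions $X_1,\dots,X_\kappa$.

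After $Y_\kappa$ is updated, we require each $Y_l$ to be the initial description if the restart bit is $1$, and the successor description computed from $X$ otherwise. We also forbid a rejecting state in $Y_l$. After $X_\kappa$ is updated, we require $X_l=Y_l$ for all $l$.

If $y\in\Lambda$, the chosen values can satisfy these constraints forever from the initial configuration, whatever the random bits are. If $y\notin\Lambda$, a restart followed by suitable universal bits forces a violation within a bounded number of cycles.

Create a file for each value of each variable. Each forbidden tuple gives a *clause*, namely the set of all other values of the variables in that tuple. A constraint involves at most four descriptions and three bits, so there are $O(n^{12})$ clauses. The list checked after an update consists of the clauses required at that point and, for every variable, the set of all its values.

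Add a parking file $w$, and a file $g_j$ for each entry $j$ of each list. These files and the value files form $\mathcal A$. Let $M$ be the number of variables plus one.

*The period.* For each variable in order, run the following blocks.

1. An open supply block for $\{w\}$.
2. A supply block for the values of the variable, random for a random bit and open otherwise.
3. For each entry $j$ of its list, with clause $C_j$, a closed supply block for $\{g_j\}$ and then the test block of $\big(g_j,\ C_j\cup\{g_i:i\ne j\}\big)$, with $p=1/(8A)$.

Let $1-\theta$ be the sum of the baseline terms $h\bar p$ and $2(h-|X|)+e_X$ of these blocks, divided by the period length.

*Suppose that $y\in\Lambda$.* The server follows a winning strategy privately. It holds $d$ and one representative of each variable, which is normally the file of its value. To update a variable, it exchanges the representative for $w$, and then $w$ for the new value.

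When $g_j$ is missed in step 1 of its test, the server takes a variable whose private value satisfies $C_j$ and replaces its representative by $g_j$. That representative was the value file or another file $g_i$, so this is not a fault. The variable is updated before the closed block for $g_j$ recurs, which removes $g_j$ in time. Every block meets the equality case of Lemma 2 or 3, so $H_\infty=\theta$.

*Suppose that $y\notin\Lambda$.* Say that a supply block starts *badly* if the cache meets its set $X$. Say that the test block of $(f,D)$ starts badly if the cache lacks $d$ or is disjoint from $D\cup\{f\}$. By Lemmas 2 and 3, a bad start adds at least $\min\{p^2,\pi/2\}$ to the expected misses.

Start a period with any cache. Consider the event that all steps other than the final requests of supply blocks request $d$. Assume that no block starts badly. No file $g_j$ is requested, so the closed blocks ensure that none is cached after the first period.

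From then on, the tests show that after each update the cache consists of $d$ and exactly one value of each variable, and that the listed constraints hold. Other variables cannot change, because their files are not requested. A random bit takes the requested value, because its supply block starts with neither value cached.

A restart in the third period, followed by suitable universal bits, now gives a contradiction. Hence a bad start occurs within a bounded number of periods, with probability bounded away from zero. It follows that $H_\infty<\theta$.

The instance is constructed in time $O(n^{C'})$ for an absolute constant $C'$, and $M\le C''k$ for another absolute constant. Given a large $M$, take $k=\lfloor M/C''\rfloor$ and add unconstrained variables to reach capacity $M$. For small enough $c$, time $O(|I|^{cM})$ would decide $\Lambda$ in time $O(n^{k-1})$, a contradiction. ∎

### C. Finite Horizon and Approximation

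The gap between $H_\infty$ and $\theta$ above can be extremely small. The next theorem has an inverse-polynomial gap.

**Theorem 4.** *The horizon problem is PSPACE-complete in both models. For some constant $C$, it is PSPACE-hard to distinguish $H_N\ge\theta$ from $H_N\le\theta-|I|^{-C}$, where $|I|$ includes the unary horizon.*

*Proof:* Evaluating the backward recursion depth first uses polynomial space. We prove hardness for the time-varying model here. Markov paging is treated in the Appendix.

Take an instance of Fact 2. The files are $d$, $g$, and $q_i,x_i^0,x_i^1$ for $i\le n$. The initial cache is $\{d,q_1,\dots,q_n\}$, so $M=n+1$. Identify each clause of $\varphi$ with the set of files of its literals.

Stage $i=1,\dots,n$ first *introduces* $x_i$. For a choice variable it requests $x_i^0$ and then $x_i^1$. For a coin it requests one of them uniformly.

The stage then runs the test block of $(g,D)$ for each of the sets
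$$\{x_l^0,x_l^1\}\ \ (l\le i),\qquad\{q_l\}\ \ (l>i).$$
Stage $n$ also tests every clause of $\varphi$. In stage $i$, the set $\mathcal A$ consists of $g$, all files $q_l$, and both literals of $x_1,\dots,x_i$. If there are $K$ test blocks in all, put $p=1/(8FK)$.

Introductions miss under every policy. Let $B$ be the number of introduction requests plus the sum of the terms $h\bar p$ over all blocks.

If the player can always win, the server follows a winning strategy and exchanges $q_i$ for the appropriate literal. If $g$ is missed in step 1 of a block, the server exchanges a file of $D$ for it and never changes the cache again. There is no fault, so the expected number of misses is $B$.

Suppose instead that no strategy wins with probability above $1/2$. The event that every block step requests $d$ has probability at least $1-2pFK=3/4$, and it is independent of the coins. On this event, $g$ is never cached and the cache changes only at introductions.

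If no block starts badly, then after stage $i$ the cache consists of $d$, the files $q_l$ with $l>i$, and one literal of each of $x_1,\dots,x_i$. Earlier literals cannot change, and a coin literal must be the requested one. The policy thus defines a strategy, which wins whenever no block starts badly.

The expected number of bad starts is therefore at least $3/8$. By Lemma 2, the expected number of misses is at least $B+3p^2/8$. Both $N$ and $1/p$ are polynomially bounded, which gives the claimed gap. ∎

**Corollary 1.** *The following statements hold in either model, for a unary horizon $N$ and an error parameter $\eta>0$.*

*(a) Unless ${\rm PSPACE}={\rm BPP}$, no randomized caching algorithm with total running time ${\rm poly}(|I|,1/\eta)$ attains an expected CHR of at least $H_N-\eta$ on every instance.*

*(b) Unless ${\rm PSPACE}={\rm MA}$, it is not true that every instance has such a policy given by a Boolean circuit of size ${\rm poly}(|I|,1/\eta)$ in the time, the cache and the request.*

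*Proof:* Let $\eta$ be one third of the gap in Theorem 4. Polynomially many simulations estimate the CHR of a given policy accurately enough to separate the two cases. For (a), simulate the algorithm. For (b), the prover sends the circuit and the verifier simulates it. No circuit can exceed $H_N$, which gives soundness. ∎

Part (a) includes algorithms that first train on simulated requests. Part (b) allows unlimited training. It covers any action-value approximation of polynomial size that can be evaluated in polynomial time, such as the linear one of [3] with parameters of polynomial bit length.

## VI. CONCLUSION

Optimal caching is easy for constant popularities and for a known request sequence. With periodic popularities, and in Markov paging, exact long-term optimization requires exponential time even when the request law is known. Over a finite horizon, inverse-polynomial accuracy is already PSPACE-hard. Efficient schemes must therefore accept a larger error or use additional structure in the popularities. Our constructions do not address permuted Zipf profiles, and we have not proved Theorem 3 for Markov paging.

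## APPENDIX

We prove the hardness part of Theorem 4 for Markov paging. Take an instance of Fact 2 with $n_c$ coins. Let $\mathcal A$ consist of $g$ and the files $q_i,x_i^0,x_i^1$, so $A=3n+1$. The initial position is $S_0=\{q_1,\dots,q_n\}$. There will be $N=4nA(n+1)$ offers, and hence $3N+1$ paging requests.

*The offer system.* Define the following weighted clauses.

| Clause | Weight | Purpose |
|---|---|---|
| $\{q_{i+1},x_i^0,x_i^1\}$ for $i<n$ | $N$ | set variables in order |
| $C\cup\{q_n\}$ for each clause $C$ of $\varphi$ | $N$ | satisfy $\varphi$ at the end |
| $\{q_{i-1},x_i^0,x_i^1\}$ for each coin $i$ | $8n$ | accept the first coin value |
| $\{x_n^0,x_n^1\}$ | $1$ | finish |

A position violates a clause if it is disjoint from it. Let $v(S)$ be the total weight violated by $S$, and let $W$ be the sum of all clause weights. Put
$$R=N(W+1),\qquad\varepsilon=\frac1{2R^2},\qquad\omega=\frac\varepsilon A,\qquad\sigma=\frac{\varepsilon}{2A^3}.$$

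For each clause of weight $w$, give $g$ a *test offer* of weight $\varepsilon w$, with fee $0$ on the clause and fee $1$ elsewhere. Give every file an *ordinary offer* with its remaining weight. At an ordinary offer it is free to discard the offered file, and at the offer of $x_i^b$ it is also free to discard $q_i$. Every other discard is *paid* and has fee $\omega N$.

Each column sum of $U$ is at most $\varepsilon(N+W)\le\varepsilon R$. Make these sums equal by raising paid fees. Use the offer of $q_1$ for the columns other than $q_1$, and the offer of $q_2$ for column $q_1$. All fees remain at most $1$.

Apply Lemma 4. Since the column sums are equal, the term $(Q_{j_N}U)(Z_N)$ in (3) is within $2\sigma A^2=\omega$ of a computable constant. It remains to find a gap in the fees.

*An ideal run.* Count the steps up to and including the first test offer or paid discard, and count at most $N$ steps. Define
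$$Y=\sum_{t\text{ counted}}v(S_{t-1})+N\cdot\mathbf 1\{\text{counting ends with a paid discard}\}.$$
Then $0\le Y\le R$. In an *ideal run*, all offers are ordinary and their files are independent and uniform. Real and ideal runs can be coupled so that they differ with probability at most $N(\sigma A+\varepsilon W)\le\varepsilon R$. Their expectations of $Y$ therefore differ by at most $1/2$.

Before a counted step, $g$ is not held. In a real run, the test offer of a violated clause then arrives with conditional probability between $(1-\varepsilon)\omega v(S_{t-1})$ and $(1+\varepsilon)\omega v(S_{t-1})$, and it forces fee $1$. Hence every rule satisfies
$$\mathbb E\sum_t{\rm fee}_t\ \ge\ \omega\,(\mathbb E_{\rm ideal}Y-1).\tag{7}$$

Now consider a rule that makes no paid discard, admits $g$ at the first test offer as cheaply as possible, and never changes its position afterwards. It pays nothing after that offer, so
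$$\mathbb E\sum_t{\rm fee}_t\ \le\ \omega\,(\mathbb E_{\rm ideal}Y+1).\tag{8}$$

*If the player can always win,* use such a rule and set the variables in order. For a choice variable, wait for the desired literal, which takes $A$ steps on average. For a coin, take the first literal offered, which takes $A/2$ steps on average. No clause of weight $N$ is violated, so
$$\mathbb E_{\rm ideal}Y\le 4nA\,n_c+nA.\tag{9}$$

*If no strategy wins with probability above $1/2$,* take any rule and an ideal run. Let $E$ be the event that at least one of the following occurs:

- a paid discard is made;
- one of $S_0,\dots,S_{N-1}$ violates a clause of weight $N$;
- $S_{N-1}$ contains no literal of $x_n$.

Let $T$ count the pairs consisting of a counted step $t$ and a coin whose clause of weight $8n$ is violated by $S_{t-1}$. Let $T'$ count those pairs in which a literal of that coin is offered at step $t$. Then $Y\ge N\mathbf 1_E+8nT$ and $\mathbb ET=(A/2)\,\mathbb ET'$.

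Outside $E$, all variables are set once and in order, and $\varphi$ is satisfied. In particular, $T'\ge n_c$. Let $G$ be the event that $E$ does not occur and $T'=n_c$.

On $G$, each coin takes the first of its literals offered after the preceding variable was set. That literal is uniform given the past. The rule therefore defines a randomized strategy that wins on $G$, and so $\Pr(G)\le1/2$. Since $N\ge4nA(n_c+1)$,
$$\mathbb E_{\rm ideal}Y\ \ge\ \mathbb E[N\mathbf 1_E+4nA\,T']\ \ge\ 4nA\,\big(n_c+1-\Pr(G)\big)\ \ge\ 4nA\,n_c+2nA.\tag{10}$$

By (3) and (7)–(10), computable bounds on the optimal expected number of misses in the two cases are separated by $\sigma\omega(nA-4)\ge\sigma\omega$. This quantity is inverse polynomial in the size of the formula, and the horizon is polynomial. The proof is complete. ∎
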